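# A Short Proof That the Perceptron Learns the Separable Part of Any Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron learning algorithm does not converge on a linearly non-separable training set. Roychowdhury, Siu and Kailath showed that it nevertheless makes only finitely many updates with the *separable* vectors, those that occur in no vanishing positive combination. Their proof rests on linear programming duality and on the perceptron cycling theorem, which they quote. We give a short proof that assumes neither. It consists of one elementary lemma on positive combinations and one induction, which reads the run backwards from its longest weight vector. The argument proves the cycling theorem along the way. It also bounds the number of updates with separable vectors explicitly, for every initial weight and every order of presentation.

## 1 Introduction

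A perceptron looks for a weight vector having positive inner product with every vector of a finite training set. Whenever a tested vector fails this requirement, that vector is added to the weight. If no suitable weight exists, one can still ask which vectors eventually stop causing updates.

Roychowdhury, Siu and Kailath [10] call a training vector *separable* if it takes part in no positive linear combination equal to zero. Their main result [10, Theorem 6] is that the separable vectors cause only finitely many updates. They deduce it from two facts.

1. *Some weight vector is positive on all separable vectors and zero on all the others.* They prove this by linear programming duality. It is a form of a theorem of Tucker [11].

2. *The weights produced by the algorithm stay bounded.* This is the perceptron cycling theorem, which they quote from [8].

Most of the difficulty lies in the second fact. It goes back to Efron [6], Minsky and Papert [8], and Block and Levin [4]. The classical argument combines induction on the dimension with a compactness argument on the sphere of directions.

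Later proofs construct a region that confines the weights. Amaldi and Hauser [1] obtain explicit bounds from intersections of cylinders (see the account in [7, Section 2]). Czerwiński et al. [5], studying greedy vector balancing, build an invariant convex body by recursion over the subspaces spanned by the inputs. Harks [7] builds an invariant polytope by polarity and face cuts, for a class of rules that correct an approximately most violated inequality.

The proof given here constructs no region. It also needs no decomposition into subspaces, no covering of the sphere and no duality. We take the longest weight vector produced so far and look back to the *last use* of each training vector. The single lemma needed for this argument also does the job of the first fact.

Section 2 fixes notation and Section 3 states the results. Section 4 proves the lemma, Section 5 applies it to the algorithm, and Section 6 concludes.

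## 2 Definitions and Background

Let $S=\{X_1,\dots,X_m\}\subset\mathbb R^d$ be the training set, with thresholds and labels absorbed into the vectors as usual. Norms are Euclidean.

**Definition 1** A *run* of the perceptron learning algorithm is a finite or infinite sequence $\mathbf w_0,\mathbf w_1,\dots$ in $\mathbb R^d$ such that

$$\mathbf w_{l+1}=\mathbf w_l+x_l,\qquad x_l\in S,\qquad \mathbf w_l^Tx_l\le 0 .$$

The initial weight $\mathbf w_0$ and the choices of the $x_l$ are otherwise arbitrary.

**Definition 2** ([10]) The vector $X_i$ is *separable* if every relation $\sum_j q_jX_j=0$ with all $q_j\ge0$ has $q_i=0$. Otherwise it is *non-separable*.

If every $X_i$ is zero, then no vector is separable and the weight never moves. We set this case aside.

**Definition 3** Let $R=\max_i\|X_i\|$. Let $\gamma$ be the smallest *non-zero* distance from the origin to the convex hull of a non-empty subset of $S$.

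There are finitely many such hulls, and one of them is a single non-zero point, so $0<\gamma\le R$. The hulls are closed. Hence each of them either contains the origin or consists of points of norm at least $\gamma$.

## 3 Summary of Results

Put $\rho=2R/\gamma\ge2$, and define

$$r_0=0,\qquad r_k=\rho\,(R+r_{k-1})\quad(k\ge1).$$

Then $r_m=R(\rho+\dots+\rho^m)\le 2R\rho^m=\gamma\rho^{m+1}$. We prove two statements about an arbitrary run.

1. The weights satisfy $\|\mathbf w_l\|\le\|\mathbf w_0\|+r_m$ (Theorem 1). This is the cycling theorem with an explicit constant.

2. At most $2\|\mathbf w_0\|/\gamma+\rho^{m+1}$ updates use a separable vector (Theorem 2). This contains [10, Theorem 6], which asserts that the number is finite.

The whole argument consists of the proofs of Lemma 1, Theorem 1 and Theorem 2.

## 4 Analysis of Positive Combinations of Input Vectors

This section does not involve the algorithm. We show that once all cancellation is removed from a positive combination, its length controls its coefficients.

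**Lemma 1** Let $s=\sum_i n_iX_i$ with all $n_i\ge0$. Then there are real numbers $a_i$ such that

$$0\le a_i\le n_i,\qquad s=\sum_i a_iX_i,\qquad \sum_i a_i\le \frac{\|s\|}{\gamma}.$$

**Proof:** The first two conditions define a non-empty compact set of vectors $a$. Choose one that minimizes $A=\sum_i a_i$. If $A=0$ we are done. Otherwise let $H$ be the convex hull of the $X_i$ with $a_i>0$.

Suppose that a convex combination $\sum_i q_iX_i$ of these vectors were zero. For small $\varepsilon>0$, the vector $a-\varepsilon q$ would satisfy the first two conditions and have sum $A-\varepsilon$, contradicting minimality. Thus $0\notin H$. Since $s/A\in H$, we get $\|s\|/A\ge\gamma$. □

**Remark 1** Lemma 1 is not new. Its proof is the usual reduction step in Carathéodory's theorem, and $1/\gamma$ is a Hoffman constant; see [9].

## 5 Behavior of the Perceptron on an Arbitrary Training Set

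We first bound the weights and then count the updates.

**Theorem 1** Every run satisfies $\|\mathbf w_l\|\le\|\mathbf w_0\|+r_m$ for all $l$.

**Proof:** Let $\mathbf w_t$ be a longest vector among $\mathbf w_0,\dots,\mathbf w_l$. For $0\le j\le t$ put

$$s_j=\mathbf w_t-\mathbf w_j=x_j+\dots+x_{t-1}.$$

Expanding $\|\mathbf w_t-s_j\|^2\le\|\mathbf w_t\|^2$ gives

$$\|s_j\|^2\le 2\,\mathbf w_t^Ts_j. \tag{1}$$

For $p<t$, the update condition $(\mathbf w_t-s_p)^Tx_p\le0$ gives

$$\mathbf w_t^Tx_p\le s_p^Tx_p\le R\,\|s_p\|. \tag{2}$$

We prove the following claim by induction on $k$.

> *For every $j\le t$, if the list $x_j,\dots,x_{t-1}$ contains at most $k$ distinct vectors, then $\|s_j\|\le r_k$.*

For $k=0$ the list is empty and $s_j=0$.

Let $k\ge1$. Take any vector $X$ in the list, and let $x_p$ be its last occurrence there. The list $x_{p+1},\dots,x_{t-1}$ omits $X$, so it contains at most $k-1$ distinct vectors. By induction, $\|s_p\|=\|X+s_{p+1}\|\le R+r_{k-1}$. Hence (2) shows that

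$$\mathbf w_t^TX\le R\,(R+r_{k-1})\qquad\text{for every $X$ in the list.}$$

By Lemma 1, $s_j$ is a non-negative combination of these same vectors, with coefficients summing to at most $\|s_j\|/\gamma$. Substituting this combination into (1) yields

$$\|s_j\|^2\le 2R\,(R+r_{k-1})\,\frac{\|s_j\|}{\gamma}=r_k\|s_j\|,$$

which proves the claim.

Taking $j=0$ and $k=m$, we obtain $\|\mathbf w_l\|\le\|\mathbf w_t\|\le\|\mathbf w_0\|+r_m$. □

**Theorem 2** In every run, the total number of updates that use a separable vector is at most

$$\frac{2\|\mathbf w_0\|}{\gamma}+\Big(\frac{2R}{\gamma}\Big)^{m+1}.$$

In particular, after finitely many updates no separable vector is ever used again.

**Proof:** Suppose that $X_i$ is used $n_i$ times in the first $l$ updates. Apply Lemma 1 to $\mathbf w_l-\mathbf w_0=\sum_i n_iX_i$. The numbers $n_i-a_i$ are non-negative and satisfy $\sum_i(n_i-a_i)X_i=0$. By Definition 2, $n_i=a_i$ whenever $X_i$ is separable. Using Theorem 1, we get

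$$\sum_{X_i\text{ separable}}n_i\;\le\;\sum_i a_i\;\le\;\frac{\|\mathbf w_l-\mathbf w_0\|}{\gamma}\;\le\;\frac{2\|\mathbf w_0\|+r_m}{\gamma}\;\le\;\frac{2\|\mathbf w_0\|}{\gamma}+\rho^{m+1}.$$

The right side does not depend on $l$. □

This completes the proof of the main theorem.

**Remark 2** Induction on the number of distinct operations applied is a known device for products of projections. See Amemiya and Andô [2] and, for a boundedness theorem, Bauschke and Tung [3]. What we believe to be new is running such an induction backwards from a longest weight vector, where (1) and (2) suffice to close it.

### 5.1 The Meaning of Learning

Theorem 2 says that, from some point on, a separable vector passes every test it is given. This is what is proved in [10, Theorem 6]. The surrounding discussion in [10] makes two further assertions. We do not prove them, because neither holds for all runs.

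The first treats "is never again used in an update" as equivalent to "has positive inner product with every later weight".

**Example 1** Test $X_1=(1,0)$, $X_2=(1,1)$, $X_3=(-1,0)$ in cyclic order, starting from $\mathbf w_0=(-\tfrac12,0)$. The weights alternate between $(-\tfrac12,0)$ and $(\tfrac12,0)$. The vector $X_2$ is separable, since it alone has a non-zero second coordinate. It passes all its tests, yet $\mathbf w_l^TX_2<0$ for every even $l$.

**Remark 3** The stronger property does hold almost surely if the tested vectors are drawn independently and uniformly from $S$. Call $l$ *bad* if $\mathbf w_l^TX_i\le0$ for some separable $X_i$. Given the past, a bad $l$ is followed by an update with a separable vector with probability at least $1/m$. The expected number of bad $l$ is therefore at most $m$ times the bound in Theorem 2.

The second assertion is a converse: that every non-separable vector keeps causing updates.

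**Example 2** Test $X_1=(-1,0)$, $X_2=(1,0)$, $X_3=(0,-1)$, $X_4=(0,1)$, $X_5=(1,1)$ in cyclic order, starting from $\mathbf w_0=(\tfrac23,\tfrac23)$. The only weights that occur are $\mathbf w_0$, $(-\tfrac13,\tfrac23)$ and $(\tfrac23,-\tfrac13)$. All three have positive inner product with $X_5$, so $X_5$ is never used. But $X_5$ is non-separable, because $X_1+X_3+X_5=0$.

What remains true is that any vector used more often than the bound in Theorem 2 must be non-separable.

### 5.2 Recovering the Separating Hyperplane

We did not need the first fact of the Introduction, which is [10, Theorem 2, part 2]. It too follows from Lemma 1, by the standard nearest-point argument.

**Corollary 1** There is a vector $\mathbf u$ such that $\mathbf u^TX_i\ge1$ for all separable $X_i$ and $\mathbf u^TX_i=0$ for all non-separable $X_i$.

**Proof:** If no vector is separable, take $\mathbf u=0$. Otherwise let $K$ be the closure of the convex set of non-negative combinations of $S$ whose coefficients on the separable vectors sum to at least $1$. Lemma 1 leaves those coefficients unchanged, as in the proof of Theorem 2. Hence every point of $K$ has norm at least $\gamma$.

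Let $z$ be the point of $K$ nearest the origin, so that $z^T(y-z)\ge0$ for all $y\in K$. Put $\mathbf u=z/\|z\|^2$. For separable $X_i$, the choice $y=X_i$ gives $\mathbf u^TX_i\ge1$. For every $j$, the choice $y=z+X_j$ gives $\mathbf u^TX_j\ge0$.

If $X_i$ is non-separable, take $q\ge0$ with $q_i>0$ and $\sum_jq_jX_j=0$. The non-negative terms $q_j\mathbf u^TX_j$ sum to zero, so $\mathbf u^TX_i=0$. □

## 6 Concluding Remarks

The theorem of Roychowdhury, Siu and Kailath, together with the cycling theorem beneath it, follows from two uses of one lemma. Applied to the stretches of a run that end at a longest weight vector, the lemma bounds the weights. Applied to the whole run, it counts the updates with separable vectors.

We have not optimized the constants. Our bound on the weights is exponential in the number of vectors, whereas the bound of [5], which uses a different condition number, is exponential in the dimension. The latter can be much smaller when $m$ is large compared with $d$. It would be interesting to know whether an equally short backward argument gives an exponent that depends only on $d$.
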